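# Loopy Message Passing with Two-Variable Constraints: Convergence on Bounded Convex Problems and Oscillation Beyond Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing solves weighted model integration (WMI) exactly on trees. Its updates also make sense on graphs with loops, but the usual convergence guarantees require weak or Gaussian interactions, and hard arithmetic constraints are neither. We prove that the undamped updates converge on every primal graph when the variables are bounded, each constraint confines a pair of variables to a convex set, and the logarithm of each pairwise weight is concave and Lipschitz. Arbitrary log-concave weights of one variable, or of a linear form in two variables, may be added. The variable bounds are first tightened, which preserves the distribution, and the messages start at any interior feasible point. The limit does not depend on that point. No smoothness, strict convexity or monotonicity is needed. Conversely, adding any one non-convex two-variable SMT formula to the linear inequalities produces an instance on which the messages oscillate forever. Thus, for unweighted two-variable languages containing the linear inequalities, convexity is exactly the boundary of convergence.

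## 1 Introduction

Hybrid probabilistic models are rarely trees. Consider a game server that rates its players and only pairs players of similar skill. Each match places an arithmetic constraint on two real variables. Once three players have all met, the dependency structure has a loop.

Weighted model integration (Belle et al., 2015) describes such models by an SMT formula and a set of weights. Zeng et al. (2020a) introduced MP-WMI, which computes all marginals of a tree-shaped problem by passing piecewise polynomial messages. They also proved that the class 2WMI, with two variables per clause and an arbitrary graph, is #P-hard. They proposed their solver as a basis for principled approximate inference beyond trees.

The most direct approximation is to keep sending the same messages around the loops. For this to define an answer, the messages must settle. Contraction arguments do not show that they do, because a hard constraint is an infinitely strong interaction. Order arguments do not either: when the feasible region of a pair is a polygon, raising one variable can push the other in either direction.

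We make two contributions. First, we prove convergence on every graph for bounded problems with convex pairwise constraints and a broad family of log-concave weights, given tight bounds and an interior start (Theorem 4). This includes the uniform distribution on any full-dimensional polytope with two variables per inequality. Second, we show that no non-convex formula can be added to the constraint language (Theorem 5), and that convergence can fail for log-concave factors of three variables (Proposition 6). The results concern convergence. We prove neither a rate nor a bound on the distance from the limit to the true marginals.

Section 2 gives the background and Section 3 states the results. Section 4 builds a process of random intervals that encloses all boundary conditions on the computation tree at once. Section 5 uses it to prove convergence, and Section 6 discusses related work. Full proofs are in the Appendix.

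## 2 Background

**Notation.** The primal graph $\mathcal G$ has one vertex per variable, and an edge between variables that share a clause. Its maximum degree is $D$. We write $s_+=\max(s,0)$. A nonnegative function is *log-concave* if its logarithm, which may equal $-\infty$, is concave.

**Weighted Model Integration.** We consider SMT($\mathcal{LRA}$) formulas $\Delta=\bigwedge_i\Delta_i\wedge\bigwedge_{ij}\Delta_{ij}$ over real variables. Each subformula is identified with the closure of the interior of its solution set. This changes only a null set.

**Definition 1 (Pairwise WMI).** Let $f_i$ and $f_{ij}$ be the indicators of $\Delta_i$ and $\Delta_{ij}$, multiplied by the weights on the same variables. The weighted model integral is $\int\pi$, where
$$\pi(\boldsymbol x)=\prod_i f_i(x_i)\prod_{ij}f_{ij}(x_i,x_j).$$

**Message passing.** A *state* $\nu$ assigns to each directed edge a probability measure $\nu_{i\to j}$ for the variable $x_i$. One round maps $\nu$ to $F(\nu)$, where
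$$\mathsf m_{k\to i}(x)=\int f_{ik}(x,y)\,\nu_{k\to i}(dy),\qquad F(\nu)_{i\to j}(x)\propto f_i(x)\prod_{k\in\mathsf{neigh}(i)\setminus j}\mathsf m_{k\to i}(x).$$
These are the MP-WMI updates, normalized and run in parallel. In other words, they are loopy belief propagation. We write $\nu^t=F^t(\nu^0)$. The *edge belief* of a state with densities is $b_{ij}(\nu)\propto f_{ij}\,\nu_{i\to j}\,\nu_{j\to i}$. To *start at a point* $\boldsymbol x^\circ$ means to take $\nu^0_{i\to j}=\delta_{x_i^\circ}$.

**Example 2 (Skill matching with loops).** Skills lie in $[0,7]$. Players who have met satisfy $|X_i-X_j|\le1$, and a league cap imposes $X_i+X_j\le12$. The first constraint correlates the two skills positively and the second negatively. The primal graph is the match history, which is arbitrary.

**Standard facts.** We use the following.

- Products and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence so is the distribution function of a log-concave density.
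- A weak limit of log-concave densities on a compact interval is a point mass or has a log-concave density. In the second case the convergence holds in $L^1$ (Borell, 1974; Cule & Samworth, 2010).
- Reflecting a continuous path at the ends of an interval is a Lipschitz map in the uniform norm (Kruk et al., 2007).
- If $\nabla U$ is Lipschitz, the diffusion $dX=-\nabla U\,dt+\sqrt2\,dB$, reflected in a box, preserves the density proportional to $e^{-U}$.

## 3 Convergent WMI Inference

**Definition 3 (Convex 2WMI Problem Class).** A pairwise problem is *convex* if $\int\pi>0$ and:

1. each $f_i$ is log-concave with bounded support;
2. each pairwise factor has the form
$$f_{ij}(x,y)=\mathbf 1_C(x,y)\;e^{-W(x,y)}\prod_r g_r(\lambda_r(x,y)).$$

Here $C\subseteq\mathbb R^2$ is closed and convex, $W$ is convex and Lipschitz, the finitely many $g_r$ are log-concave, and the $\lambda_r$ are nonzero linear forms. All of these may depend on the edge.

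The class includes conjunctions of two-variable linear inequalities with constant, Gaussian or exponentiated linear weights, or with monomial weights on nonnegative variables. It also includes every log-concave polynomial weight that is positive on a compact $C$. The set $C$ may be curved.

Let $P$ be the closure of $\{\pi>0\}$, and let $I_i=[p_i,q_i]$ be its projection on coordinate $i$. The bounds are *tight* if each $f_i$ vanishes outside $I_i$. Multiplying $f_i$ by $\mathbf 1_{I_i}$ achieves this without changing $\pi$. For a polytope, it takes two linear programs per variable. For non-convex problems, $I_i$ denotes the convex hull of the projection.

Let $O_i$ be the interior of $I_i$, and $O_{ij}$ the interior of $\{f_{ij}>0\}$. A state is *positive* if each $\nu_{i\to j}$ is a density on $I_i$ that is positive almost everywhere.

**Theorem 4 (Convergence).** *For a convex problem with tight bounds, on any primal graph, $F$ has exactly one positive fixed point $\nu^*$. Its components are log-concave. Moreover, $\nu^t\to\nu^*$ in $L^1$ in each of the following cases.*

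*(a) The messages start at any interior point of $P$.*

*(b) The start is uniform, and for every directed edge $k\to i$ and every $y\in I_k$, endpoints included, some $x\in I_i$ has $(x,y)\in O_{ik}$.*

*(c) The start is any state on the intervals $I_i$, and every $f_{ij}$ is bounded away from zero on $I_i\times I_j$.*

Case (a) is available for every convex problem. Sections 4 and 5 contain the proof.

For the converse, let $\mathcal L$ be a set of SMT($\mathcal{LRA}$) formulas in two variables. Let $2\mathsf{MI}(\mathcal L)$ consist of the bounded unweighted problems of positive volume that are conjunctions of formulas from $\mathcal L$ and linear inequalities in at most two variables.

**Theorem 5 (Boundary of Convergence).** *The following are equivalent.*

1. *On every problem in $2\mathsf{MI}(\mathcal L)$ with tight bounds, the messages converge from every interior feasible point.*
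2. *Every formula in $\mathcal L$ defines a convex set.*

*Sketch of Proof.* One direction is Theorem 4. For the other, a thin strip across a non-convex set splits the range of a variable into two separated pieces. Linear inequalities then simulate the discrete hard-core model, which oscillates at large degree. See the Appendix. ∎

The restriction to pairs is also needed.

**Proposition 6.** *Take seven variables in $[-1,1]$, with a factor $e^{-(x+y+z)^2/2}$ on each triple. Parallel message passing on this factor graph, started at $(3/4,\dots,3/4)$, does not converge.*

## 4 Interval Dynamics for WMI

Fix a convex problem with tight bounds. We may assume that $\mathcal G$ is connected and has an edge. After translating and rescaling, $0$ is interior to $P$ and each $I_i$ has length at most one. Cutting off $C$ and the $g_r$ far from the box makes each $f_{ij}$ bounded, with bounded support. We take the $f_i$ and $g_r$ upper semicontinuous and at most one.

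### 4.1 Smoothed Problems on the Computation Tree

For a lower semicontinuous convex $\psi\ge0$, put $\psi^N(s)=\min_{s'}\{\psi(s')+N(s-s')^2\}$. This function is convex, has a Lipschitz derivative, and increases to $\psi$. Write $C=\bigcap_{r\ge1}\{\ell_r\le0\}$ with $\ell_r$ affine, and define
$$R_i^N=(-\log f_i)^N,\qquad R_{ij}^N=\sum_r(-\log g_r)^N\circ\lambda_r+N\sum_{r\le N}(\ell_r)_+^2 .$$
Each summand of $R^N_{ij}$ is a convex function of a linear form. We call it a *ridge term*.

Let $W^N$ be a mollification of $W$ within $1/N$ of $W$. The *level-$N$ problem* has factors $f_i^N=\mathbf 1_{I_i}e^{-R_i^N}$ and $f_{ij}^N=e^{-R_{ij}^N-W^N}$, and update $F_N$. These factors are log-concave, are uniformly bounded on the box, and converge pointwise to the original ones.

Let $\mathbb T$ be the universal covering tree of $\mathcal G$. Its vertices and edges, together called *blocks*, inherit the data of their images in $\mathcal G$, which we call their *types*. The type-preserving automorphisms of $\mathbb T$ act transitively on the blocks of each type. A process is *invariant* if they preserve its law. The symbol $\sum^*$ denotes a sum over one block of each type.

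For each block $a$, the functions $R^N_a$ are bounded on compact subsets of $O_a$, uniformly in $N$. They tend to infinity uniformly on compact sets disjoint from $\overline{O_a}$.

An *$(N,\varepsilon)$-measure* is a law on $\prod_{v\in\mathbb T}I_v$ whose conditional densities on finite sets are proportional to $\prod_v f_v^Ne^{h_v}\prod_{vv'}f^N_{vv'}$. The fields $h_v$ come from a finite set of polynomials and satisfy $|h_v'|\le\varepsilon$ on $I_v$. Vertices of the same type may have different fields.

### 4.2 The Interval Scheme

Give each vertex an independent Brownian motion $B_v$, and let $0\le\varepsilon\le1$. The *interval dynamics* starts from $[l_v,u_v]=I_v$ and follows
$$du_v=\Big(\varepsilon-(R_v^N)'(u_v)+\sum_{v'\sim v}\sum_V\max_{y\in[l_{v'},u_{v'}]}\big(-\partial_1V(u_v,y)\big)\Big)dt+\sqrt2\,dB_v+dk_v^+,$$
$$dl_v=\Big(-\varepsilon-(R_v^N)'(l_v)+\sum_{v'\sim v}\sum_V\min_{y\in[l_{v'},u_{v'}]}\big(-\partial_1V(l_v,y)\big)\Big)dt+\sqrt2\,dB_v+dk_v^-.$$
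Here $V$ ranges over $W^N$ and the ridge terms of the edge $vv'$. The terms $k_v^\pm$ reflect at the ends of $I_v$, and $|k_v|$ denotes the sum of their variations.

If we read $[l,u]$ as the segment between its two ends, the drift is bounded and Lipschitz in the uniform norm. Picard iteration therefore gives a unique solution, and it is invariant. The *anchored dynamics* is defined in the same way, with $\varepsilon=0$, with $u_v$ reflected in $[0,q_v]$ and with $l_v$ reflected in $[p_v,0]$.

**Proposition 7 (Enclosure).** *Every $(N,\varepsilon)$-measure $\mu$ can be coupled to the interval dynamics through a process with $X(t)\sim\mu$ and $l_v(t)\le X_v(t)\le u_v(t)$ for all $v$ and $t$. The anchored dynamics encloses in the same way the level-$N$ distribution on any finite subtree whose outer neighbors are fixed at $0$.*

Each endpoint receives the most outward force its neighbors can supply, so one might expect the intervals to widen. The next inequality rules this out in mean square.

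**Proposition 8 (Four-Point Inequality).** *Let $V$ be convex and $C^1$ on $\mathbb R^2$. Take an axis-parallel rectangle of width $\omega_1$ and height $\omega_2$. For any points $\mathsf e,\mathsf w,\mathsf n,\mathsf s$ on its east, west, north and south sides,*
$$\omega_1\big(\partial_1V(\mathsf e)-\partial_1V(\mathsf w)\big)+\omega_2\big(\partial_2V(\mathsf n)-\partial_2V(\mathsf s)\big)\ge0 .$$

The ridge terms become steep as $N$ grows, so we need more information about them. For $V=\varphi(\alpha x+\beta y)$, the extrema in the dynamics occur at endpoints. The resulting forces are the negative gradient of
$$V(u_v,u_{v'})+V(l_v,l_{v'})\ \text{ if }\alpha\beta\le0,\qquad V(u_v,l_{v'})+V(l_v,u_{v'})\ \text{ if }\alpha\beta>0 .$$
For an edge $a$, let $H_a$ be the sum of these expressions over its ridge terms. For a vertex, let $H_v=R_v^N(u_v)+R_v^N(l_v)$.

In the coordinates $z=(u_v,-l_v)_v$, each $H_a$ is a sum of nonnegative terms
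$$\varphi(\alpha z_r-\beta z_{r'}),\qquad \alpha,\beta\ge0,\quad\varphi\text{ convex}.\tag{1}$$
The dynamics then reads
$$dz=\Big(\xi-\sum_a\nabla H_a(z)\Big)dt+\sqrt2\,(dB_v,-dB_v)_v+\text{reflection}.\tag{2}$$
The coordinates of $\xi$ are bounded by $\Lambda=1+D\max\mathrm{Lip}(W)$. A *driven process* is any adapted solution of (2) whose drift $\xi$ obeys this bound.

Let $\omega_v=u_v-l_v$ be the width and $c_v=(u_v+l_v)/2$ the center. Let $\bar z$ be obtained by collapsing every interval to its center. Define the *force* and the *dissipation* of a block by
$$\Phi_a(dt)=|\nabla H_a(z)|\,dt+d|k_a|,\qquad \mathcal D_a(dt)=2\langle\nabla H_a(z),z-\bar z\rangle\,dt+\omega_a\,d|k_a| .$$
The terms with $k_a$ are present only for vertices. The function $H_a$ is convex and is unchanged when all $u$'s and $l$'s are exchanged. Hence $H_a(z)\ge H_a(\bar z)=2R_a^N(c_a)$, and $\mathcal D_a\ge0$ for the interval dynamics.

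Let $O_a^\rho$ be the set of points of $O_a$ at distance at least $\rho$ from its boundary.

**Proposition 9 (Uniform Estimates).** *The following hold with a constant $C_0$ that does not depend on $N$, $\varepsilon$, $\tau$ or $\rho$.*

*(i) An invariant driven process satisfies*
$$\textstyle\sum^*\mathbb E\big(\Phi_a[0,\tau]+\int_0^\tau H_a\,dt\big)\le C_0\tau\qquad(\tau\ge1),$$
$$\textstyle\sum^*\mathbb E\,\Phi_a[0,\tau]\le C_0\sqrt\tau\,\big(1+\sum^*\mathbb EH_a(z(0))\big)\qquad(\tau\le1).$$

*(ii) The interval dynamics satisfies $\int_0^\tau\mathbb P(c_a\notin O_a^\rho)\,dt\le C_0\rho\tau$ for $\tau\ge1$ and $N\ge N_0(\rho)$. The anchored dynamics satisfies $\int_0^1\mathbb P([l_v,u_v]\not\subseteq O_v^\rho)\,dt\le C_0\rho$.*

*(iii) The interval dynamics satisfies $\sum^*\mathbb E\,\mathcal D_a[0,\tau]\le C_0(1+\varepsilon\tau)$.*

## 5 Convergence Analysis

Convergence for each smoothed problem would not imply Theorem 4. The time needed could diverge with $N$, and the exact messages could collapse onto a vertex of $P$. We first rule out collapse. We then reproduce any limiting behavior of the exact messages inside a smoothed problem, using arbitrarily weak fields.

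The first tool is geometric. For $\boldsymbol x^1$ interior to $P$, put $I_v^\theta=x_v^1+\theta(I_v-x_v^1)$. For a finite subtree $S$, let $\partial S$ be its set of outer neighbors. The *blocks of $S$* are its vertices and the edges that meet it.

**Proposition 10 (Local Modification).** *Given $\boldsymbol x^1$ and $\theta\in(0,1)$, there is $k_0$ with the following property. Let $o\in S$ have distance at least $k_0$ from $\partial S$. Suppose that $y_a\in O_a$ for all blocks of $S$, and that $y_v\in I_v^\theta$ on $\partial S$. Then there is $y'$, depending continuously on $y$, such that $y'=y$ on $\partial S$, $y'_o=x^1_o$, and $y_a'\in O_a$ for all blocks of $S$.*

Call a set $K$ of states *admissible* if it is nonempty, compact in $L^1$, consists of positive states, and satisfies $F(K)=K$.

**Proposition 11 (No Collapse).** *In each case of Theorem 4, the sequence $(\nu^t)_{t\ge1}$ is well defined and relatively compact in $L^1$. Its set of limit points is admissible.*

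**Proposition 12 (Steering).** *For admissible $K$ there is $\Gamma$ with the following property. Let $\varepsilon>0$ and $N\ge N_0(\varepsilon)$. For every $\nu\in K$ and every edge $oo'$ of $\mathbb T$, of type $ij$, some $(N,\varepsilon)$-measure satisfies:*

*(i) the law of $(X_o,X_{o'})$ is within $\varepsilon$ of $b_{ij}(\nu)$ in total variation;*

*(ii) the values on any path of $k$ edges starting at $o$ have joint density at most $\Gamma^{k+1}$.*

It remains to make the intervals narrow. For uniform distributions there is no curvature to contract them. We show that a wide interval can instead be driven into a wall, which costs dissipation.

**Proposition 13 (Narrow Intervals).** *Suppose that an admissible set exists, and let $\eta>0$. For all small enough $\varepsilon>0$, all $N\ge N_0(\eta,\varepsilon)$ and every vertex $o$,*
$$\varepsilon\int_0^{1/\varepsilon}\mathbb E\,\omega_o(t)\,dt\le5\eta .$$

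*Proof of Theorem 4.* Let $K$ be admissible and let $\nu,\tilde\nu\in K$. Apply Proposition 12 to both states at the same edge. By Proposition 7, one interval dynamics encloses both resulting measures. By Proposition 13, their marginals on that edge are within $10\eta$ in Wasserstein distance. Since $\eta$ and $\varepsilon$ can be arbitrarily small, $b_{ij}(\nu)=b_{ij}(\tilde\nu)$.

Therefore the product of the ratios $\nu_{i\to j}/\tilde\nu_{i\to j}$ and $\nu_{j\to i}/\tilde\nu_{j\to i}$ is almost everywhere constant on $O_{ij}\cap(O_i\times O_j)$. This open set projects onto $O_i$ and onto $O_j$. Restricting to small rectangles shows that each ratio is locally constant almost everywhere. Each ratio is thus constant, and equals one by normalization. So every admissible set is a single point.

By Proposition 11, each listed start converges to a positive fixed point. In case (a) the limit is log-concave. Any two positive fixed points form an admissible set, so they coincide. ∎

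## 6 Related Work

Zeng et al. (2020b) extended the hardness results for WMI and proposed an approximate solver that iterates message passing on a relaxed problem. Exact integration is #P-hard even for order polytopes (Brightwell & Winkler, 1991), which belong to our class. Volumes of convex bodies can be approximated by sampling (Dyer et al., 1991), but this says nothing about the behavior of message passing.

The classical convergence conditions for belief propagation bound the interaction strength in terms of the degree (Tatikonda & Jordan, 2002; Ihler et al., 2005; Mooij & Kappen, 2007). For Gaussian models, a decomposition into positive definite pairwise terms suffices (Malioutov et al., 2006). Without one, the fixed point can be unstable under every damping (Watanabe, 2026). For non-quadratic convex objectives, Moallemi & Van Roy (2007) proved convergence of min-sum under scaled diagonal dominance. Our start at a point is the analogue of their initialization. Yates et al. (2026) study a different question, namely when beliefs become nearly Gaussian.

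Two works are closest to ours. Gamarnik & Ramanan (2019) proved uniqueness of the Gibbs measure for the single constraint $x_i+x_j\le1$ on regular trees, using monotonicity and a Hamiltonian differential equation. Lacker & Zhang (2021) proved uniqueness of the homogeneous fixed point for difference potentials on regular trees, when the confinement dominates the interaction. They asked whether uniform convexity alone suffices. Theorem 4 answers the analogous question for variables in a bounded interval, with plain convexity.

Several ingredients of our proof have known origins.

- Comparing two Langevin dynamics with common noise, and averaging by invariance, is due to Funaki & Spohn (1997).
- Enclosing all trajectories in intervals goes back to Müller (1927), and also underlies bounding chains (Huber, 2004).
- Doubling the variables to make two-variable inequalities monotone appears in Hochbaum et al. (1993).
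- The use of finitely many controls in Proposition 12 resembles stabilization arguments for dissipative equations (Kuksin et al., 2020).

## 7 Conclusions

For bounded unweighted two-variable problems over a language containing the linear inequalities, convexity decides whether MP-WMI converges on all graphs from interior starts. The positive half extends to the weights of Definition 3, regardless of degree or interaction strength.

Three questions remain open here. We have no rate, and the size of exact piecewise polynomial messages may grow with each round. We do not know whether the uniform start needs the extra condition in Theorem 4(b). Finally, pairwise weights with non-Lipschitz logarithm are covered only when their singular part is a product of functions of linear forms.

## A Proofs

### A.1 THEOREM 5

If all formulas are convex, apply Theorem 4(a). Otherwise, let $R\in\mathcal L$ be non-convex. Some segment between two interior points of $R$ leaves $R$. Perturb its line so that it has finite nonzero slope and crosses the boundary of $R$ transversally, away from vertices.

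We can then choose $x_0<x_1<x_2<x_3$ such that the line lies in $R$ over $[x_0,x_1]\cup[x_2,x_3]$ and outside $R$ over $(x_1,x_2)$. We can also require $x_3-x_2<(x_2-x_1)/2$. Put
$$\gamma=(x_2-x_1)/8,\qquad A=[x_0,x_1+\gamma],\qquad A'=[x_2-\gamma,x_3].$$
Intersect $R$ with a thin strip around the line, over $[x_0,x_3]$, and let $g(x)$ be the length of the fiber above $x$. Then $g$ is supported in $A\cup A'$, and $\kappa=\int_{A'}g\big/\int_Ag$ is positive and finite.

Take variables $X_0,\dots,X_d$. Attach a pendant variable to each of them by this intersection. Impose $X_i+X_j\le b$ for all $i\ne j$, where
$$x_1+\gamma+x_3<b<2(x_2-\gamma).$$
On $A\cup A'$, this forbids exactly the pairs with both values in $A'$. Tightening the bounds does not change $g$.

Start with every $X_i$ at the midpoint of $[x_0,x_1]$ and every pendant on the line. Let $o_t=\nu^t_{i\to j}(A')/\nu^t_{i\to j}(A)$ on the edges of the clique. For a thin enough strip, $o_1=0$. Thereafter each pendant sends a multiple of $g$, so
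$$o_{t+1}=\kappa(1+o_t)^{-(d-1)}.$$
Choose $d$ with $\kappa(1+\kappa/e)^{-(d-1)}\le1/d<\kappa/e$. Then $o_t\le1/d$ implies $o_{t+1}\ge\kappa/e$, which implies $o_{t+2}\le1/d$. So the messages oscillate. ∎

### A.2 PROPOSITION 6

The initial factor-to-variable messages have logarithmic derivative $-(x+3/2)\le-1/2$. Suppose that this upper bound of $-1/2$ holds in some round. Each variable lies in 15 factors, so the variable-to-factor messages have logarithmic derivative at most $-7$.

Consider the integral defining the next message. Given $x$ and $z$, the conditional density of $y$ has logarithmic derivative at most $-7+3=-4$. Comparison with an exponential law shows that its mean is at most $-3/4$. The same holds for $z$. The new logarithmic derivative is therefore $-x-\mathbb E[y+z\mid x]\ge1/2$. By symmetry, the two bounds alternate forever. ∎

### A.3 PROPOSITION 7

Draw $X(0)\sim\mu$ independently of $B$. Run the reflected Langevin diffusion for the potentials of $\mu$, with noise $B$. If only the vertices of a finite ball move, $\mu$ is preserved. For fixed $N$, iterating the Lipschitz bound shows that freezing the vertices at distance $r$ changes the center by at most $(C_Nt)^r/r!$. Hence the infinite diffusion also preserves $\mu$.

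Put $e_v=(X_v-u_v)_++(l_v-X_v)_+$. The noise cancels in both differences. While $X_v>u_v$, reflection can only reduce the gap, and $h_v'\le\varepsilon$. Also, $X_{v'}$ is within $e_{v'}$ of $[l_{v'},u_{v'}]$. So the gap grows at rate at most $C_N(e_v+\sum_{v'\sim v}e_{v'})$. The lower gap is symmetric. Gronwall's inequality gives $\sup_ve_v=0$. Since the argument applies to any initial configuration, it also shows that $l_v\le u_v$.

For the anchored dynamics, set $X_v=0$ outside the subtree, so that $e_v=0$ there. The extra reflections at $0$ only reduce the gaps, and the same argument applies. ∎

### A.4 PROPOSITION 8

For a degenerate rectangle, the claim is convexity along a segment. Otherwise, rescale to the unit square and write
$$\mathsf e=(1,y_1),\quad\mathsf w=(0,y_0),\quad\mathsf n=(x_1,1),\quad\mathsf s=(x_0,0).$$
Let $G_1$ and $G_2$ be the two differences in the statement, and let $\kappa=x_1-x_0$. We claim that $|\kappa|G_1+G_2\ge0$.

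By reflection and continuity, assume $0<x_0\le x_1<1$. Subtract an affine function of $y$ so that $V(\mathsf n)=V(\mathsf s)=0$. This changes neither $G_1$ nor $G_2$.

The segment $\mathsf{sn}$, on which $V\le0$, passes at horizontal distance $r=1-x_0-\kappa y_1>0$ to the left of $\mathsf e$. Hence $r\,\partial_1V(\mathsf e)\ge V(\mathsf e)$. Moreover,
$$(0,-r)=\kappa(\mathsf e-\mathsf n)+(1-x_1)(\mathsf s-\mathsf n),$$
so convexity at $\mathsf n$ gives $-r\,\partial_2V(\mathsf n)\le\kappa V(\mathsf e)$. Thus $\kappa\,\partial_1V(\mathsf e)+\partial_2V(\mathsf n)\ge0$. A half-turn gives $-\kappa\,\partial_1V(\mathsf w)-\partial_2V(\mathsf s)\ge0$. Adding the two proves the claim.

Exchanging the axes gives $G_1+|y_1-y_0|G_2\ge0$. If $G_1\ge0$, the first inequality yields $G_1+G_2\ge0$. If $G_1<0$, the first inequality yields $G_2\ge0$, and then the second yields $G_1+G_2\ge0$. ∎

### A.5 PROPOSITION 9

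If $H$ is convex and at most $M$ on the ball of radius $\rho$ about $y$, then
$$H(z)+\rho|\nabla H(z)|\le M+\langle\nabla H(z),z-y\rangle.\tag{3}$$
This is the tangent inequality at $z$, evaluated at $y+\rho\nabla H(z)/|\nabla H(z)|$.

Below we sum expectations over one vertex of each type. By invariance, the two contributions of each edge type can be evaluated on a single edge of $\mathbb T$.

**(i)** Since $0$ is interior to $P$, there are $\rho_0$ and $M$, independent of $N$, with $H_a\le M$ on the $\rho_0$-ball about $0$. We may also require $[-\rho_0,\rho_0]\subset I_v$.

For $0<s\le1$, put $y=(1-s)z(0)$. By convexity, $H_a\le(1-s)H_a(z(0))+M$ on the $s\rho_0$-ball about $y$. Each coordinate of $y$ is at least $s\rho_0$ from its reflecting barriers. Apply Itô's formula to $|z_v-y_v|^2/2$, sum the expectations over types, and use (3). This gives
$$\textstyle\sum^*\mathbb E\big(s\rho_0\Phi_a[0,\tau]+\int_0^\tau H_a\,dt\big)\le C_1s^2+C_1\tau+\tau(1-s)\sum^*\mathbb EH_a(z(0)).$$
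The choices $s=1$ and $s=\sqrt\tau$ give the two bounds.

The first bound also holds for the anchored dynamics. With $s=1$, reflection at $0$ contributes nothing to Itô's formula. Its variation is then bounded by the other terms in (2).

**(ii)** Let $Y=Y(0)+\sqrt2B+A$ stay in a unit box of dimension one or two, where $A$ has finite variation. Let $\sigma$ be the signed distance to the boundary of a bounded open convex set. It is convex, and $|\nabla\sigma|=1$ almost everywhere.

Take $\psi$ with $\psi''=\mathbf 1_{[-2\rho,2\rho]}$ and $0\le\psi'\le4\rho$. A sufficiently fine mollification of $\psi\circ\sigma$ is convex and $4\rho$-Lipschitz, and has Laplacian at least one on $\{|\sigma|\le\rho\}$. Itô's formula gives
$$\int_0^\tau\mathbb P(|\sigma(Y)|\le\rho)\,dt\le4\rho\,(2+\mathbb E|A|_\tau).$$
Applied to the anchored $u_v$ and $l_v$, together with (i), this proves the second assertion.

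Applied to $c_a$, it bounds the time spent within $\rho$ of $\partial O_a$. Farther outside $O_a$, we have $H_a\ge2R_a^N(c_a)\ge1/\rho$ for large $N$. So (i) bounds the time spent there as well.

**(iii)** Differentiate $\omega_v^2/2$, in which the noise cancels, and sum the expectations over types. The unary terms, ridge terms and reflections contribute $-\sum^*\mathbb E\mathcal D_a$. Each $W^N$ contributes a nonpositive amount, by Proposition 8. The drifts $\pm\varepsilon$ contribute at most $2\varepsilon\,dt$ per vertex. Integrate and use $0\le\omega_v\le1$. ∎

### A.6 PROPOSITION 10

Translate $\boldsymbol x^1$ to $0$. For small $\delta>0$, put $\theta_v=(\theta-\delta\,\mathrm{dist}(v,\partial S))_+$. Let $y'_v$ be the point of $\theta_vI_v$ nearest to $y_v$, and take $k_0\ge\theta/\delta$. Only the edge conditions need checking.

Consider an open half-plane containing $O_{vv'}$. After reflecting coordinates, it has the form $\alpha x-\beta y<\gamma$, with $\alpha,\beta\ge0$ and $\alpha+\beta=1$. Since $0\in O_{vv'}$, we have $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$.

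Some point of $P$ attains $q_v$, and some point attains $p_{v'}$. Therefore
$$\alpha q_v-\beta q_{v'}\le\gamma,\qquad\alpha p_v-\beta p_{v'}\le\gamma .$$
Since $|\theta_v-\theta_{v'}|\le\delta$, the form $\alpha x-\beta y$ is at most $\theta\gamma+\delta$ at both $(\theta_vq_v,\theta_{v'}q_{v'})$ and $(\theta_vp_v,\theta_{v'}p_{v'})$. For $\delta<(1-\theta)\gamma_0$, both points lie in the half-plane.

The half-plane is closed under coordinatewise minima and maxima, so it contains $(y_v',y'_{v'})$. Finally, $O_{vv'}$ is the intersection of all such half-planes. ∎

### A.7 PROPOSITION 11

Each $f_{ik}(\cdot,y)$ is bounded and unimodal, so the functions $\mathsf m_{k\to i}$ have uniformly bounded variation. In case (c), the iterates therefore have uniformly bounded variation and are bounded below by a positive multiple of $f_i$. This gives compactness and positivity. Since $F$ is continuous at positive states, it maps the limit set onto itself.

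In cases (a) and (b), induction shows that the iterates are log-concave and positive near $0$. In case (a), we take $0$ to be the starting point. Let $\Omega$ be the set of weak limit points. It suffices to show that all their components have full support. They then have positive densities, and convergence to them holds in $L^1$, so we conclude as in case (c).

**Step 1: in case (a), no component is a point mass at an endpoint.** Consider a finite subtree whose outer neighbors are fixed at $0$. Propositions 7 and 9(ii) give
$$\mathbb P(X_v\notin O_v^\rho)\le C_0\rho\tag{4}$$
at every level $N$. By dominated convergence, (4) also holds for the original factors.

Suppose that $\nu^t_{i\to j}\to\delta_{q_i}$ along a subsequence. The case of $p_i$ is symmetric. Choose $\rho<q_i$ with $C_0\rho<1/2$. Choose an interior point $\boldsymbol x^1$ of $P$ and numbers with $q_i-\rho<s<s'<x_i^1$.

Apply Proposition 10 to $y=0$ on a large ball. It shows that for some fixed $k$, the message $\mathsf m=\mathsf m_{j\to i}$ computed from $\nu^k$ is positive at $x_i^1$. It is also positive at $0$, so it is bounded away from zero on $[s,s']$.

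The distribution function $G_t$ of $\nu^t_{i\to j}$ is log-concave, with $G_t(q_i)=1$ and $G_t(s')\to0$. Concavity of $\log G_t$ gives $G_t(s)/G_t(s')\to0$. Hence the probability density proportional to $\nu^t_{i\to j}\mathsf m$ gives mass tending to one to $(s,q_i]$. But this density is a marginal on a finite subtree with outer neighbors fixed at $0$. This contradicts (4).

**Step 2: the supports are full.** For $\theta\in[-1,1]$, define
$$(\alpha_i(\theta),\beta_i(\theta))=\begin{cases}(\theta q_i,\ \theta p_i),&\theta\ge0,\\(|\theta|p_i,\ |\theta|q_i),&\theta<0.\end{cases}$$
Let $\theta$ be the largest value such that, throughout $\Omega$, each component on $I_i$ has support $[L,U]$ with $U\ge\alpha_i(\theta)$ and $L\le\beta_i(\theta)$. We must show that $\theta=1$.

The set $\Omega$ is weakly compact, and $U$ and $-L$ are lower semicontinuous. So equality holds for some component $\nu_{i\to j}$ of some $\nu\in\Omega$. By symmetry, say $U=\alpha_i(\theta)$. In case (a), Step 1 gives $\theta>-1$.

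Suppose $\theta<1$. Pass to a subsequence with $\nu^t\to\nu$ and $\nu^{t-1}\to\nu'\in\Omega$. For each neighbor $k$ of $i$, we find $(x,y)\in O_{ik}$ with $x\ge U$ and $y$ in the support of $\nu'_{k\to i}$.

- If $\theta\ge0$, multiply by $\theta$ a point of $P$ whose $i$th coordinate is $q_i$.
- If $-1<\theta<0$, the support meets $|\theta|I_k$ at some $y$. Extend $y$ to a point of $|\theta|P$.
- If $\theta=-1$, we are in case (b), and its hypothesis supplies the pair.

Since $O_{ik}$ is open, we may take $x>U$. By the portmanteau theorem, the messages $\mathsf m_{k\to i}(x)$ computed from $\nu^{t-1}$ are eventually bounded away from zero. They are also unimodal and uniformly bounded above. The function $f_i$ is likewise unimodal, bounded, and positive just above $U$.

Consequently there are $\gamma,c>0$, with $U+\gamma<q_i$, such that eventually
$$\nu^t_{i\to j}(s')\ge c\,\nu^t_{i\to j}(s)\qquad\text{whenever }s\le s'\le U+\gamma .$$
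The mass below $U+\gamma/2$ tends to one. So the mass of $[U+\gamma/2,U+\gamma]$ stays bounded away from zero, which contradicts the definition of $U$. ∎

### A.8 PROPOSITION 12

Measure states by the largest $L^1$ norm of a component. Let $\|\cdot\|_{BV}$ be the uniform norm plus the total variation. This norm is submultiplicative.

The normalizing constants of $F$ and of the edge beliefs are bounded below on $K$. The same holds at level $N$, on a neighborhood of $K$, for all large $N$. The functions $f_i^N$ and $f_{ik}^N(\cdot,y)$ are unimodal and uniformly bounded. Hence, for $\nu\in K$ and $\tilde\nu$ near $\nu$,
$$\|F_N(\tilde\nu)_{i\to j}-F_N(\nu)_{i\to j}\|_{BV}\le C_2\|\tilde\nu-\nu\|,\tag{5}$$
with $C_2$ independent of $N$. Dominated convergence and (5) show that $F_N\to F$ uniformly on $K$.

Consider the pairs $(g,e)$ in which $g$ is a component of a state in $K$ and $\|e\|_{BV}\le C_2$. They form a compact subset of $L^1\times L^1$. Since $g>0$ almost everywhere, polynomials approximate $-e/g$ in $L^1(g\,dx)$. So some polynomial $h$ satisfies $\|e+gh\|_1<1/8$. This is an open condition on the pair. A finite set $\mathcal H$ of polynomials therefore serves all pairs.

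Suppose that $\nu\in K$ and $\|\tilde\nu-\nu\|\le\delta$. By (5), each component of $F_N(\tilde\nu)$ has the form $g+\delta e+o_N(1)$, where $g$ is the corresponding component of $F(\nu)$. With a suitable $h\in\mathcal H$,
$$(g+\delta e+o_N(1))\exp(\delta h)=g+\delta(e+gh)+O(\delta^2)+o_N(1)$$
in $L^1$, uniformly. For small $\delta$, and then large $N$, this is within $\delta/2$ of $g$. After normalization it is within $\delta$. Thus the fields $\delta h$ keep the smoothed iteration within $\delta$ of any orbit in $K$, for arbitrarily many rounds. We choose $\delta$ small enough that $|\delta h|\le1$ and $|\delta h'|\le\varepsilon$ for all $h\in\mathcal H$.

Since $F(K)=K$, the given $\nu$ has a backward orbit $\nu^0=\nu,\nu^{-1},\dots$ in $K$. Run the steered iteration for $r$ rounds from $\nu^{-r}$. This is exact message passing on the subtree of depth $r$ around $oo'$, with fields $\delta h$ inside and weights $\nu^{-r}$ at depth $r$. The marginal on $oo'$ is within $O(\delta)+o_N(1)$ of $b_{ij}(\nu)$, which gives (i).

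The density on a path from $o$ is a product of factors and side messages, divided by one normalizing constant per vertex and one for the root edge. The factors and messages are bounded above, and the constants are bounded below, in terms of $K$ and the problem only. This gives (ii) for paths shorter than $r$.

Let $r\to\infty$ along a subsequence on which the field at each vertex stabilizes and the laws converge weakly. The level-$N$ conditional densities are positive and continuous, so the limit is an $(N,\varepsilon)$-measure. Both (i) and (ii) pass to the limit. ∎

### A.9 PROPOSITION 13

Write $\operatorname{avg}$ for the average over $t\in[0,1/\varepsilon]$. The constants in Steps 1–3 do not depend on $\varepsilon$ or $N$. There are finitely many types, so it suffices to treat one vertex $o$.

**Step 1: a surrounding set of moderate values.** Choose $\boldsymbol x^1$ interior to $P$ with $x_o^1>q_o-\eta/4$. Choose $\theta<1$ with $D^2\Gamma^2(1-\theta)\le1/2$, and put $\theta'=(1+\theta)/2$. Let $k$ exceed the constant of Proposition 10 for $\theta'$ and satisfy $\Gamma2^{-k}\le\eta$.

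Enclose a measure from Proposition 12 by a process $X$ as in Proposition 7. If $X_v\in I_v^\theta$, then $c_v\in I_v^{\theta'}$, because $X_v\in[l_v,u_v]\subseteq I_v$. So, at any time, the probability that some path of length $2k$ from $o$ has its last $k$ centers outside the intervals $I^{\theta'}$ is at most
$$D^{2k}\,\Gamma^{2k+1}(1-\theta)^k\le\eta .$$
When there is no such path, delete the vertices at depths in $(k,2k]$ that have $c_v\in I_v^{\theta'}$. Let $S$ be the component of $o$. Then $S\cup\partial S$ has depth at most $2k$.

**Step 2: a shift toward the wall.** Let $\mathcal A$ be the set of blocks within depth $2k+1$. By Proposition 9(ii), for some $\rho>0$ and all large $N$,
$$\operatorname{avg}\mathbb P(c_a\notin O_a^\rho\text{ for some }a\in\mathcal A)\le\eta .$$
Let $G_t$ be the event that, at time $t$, neither exceptional event occurs and $\omega_o>\eta$.

On $G_t$, apply Proposition 10 to $c(t)$. It gives a vector $\zeta$, supported on $S$ and determined by $z(t)$, with $|\zeta_v|\le1$ and $c_o(t)+\zeta_o=x^1_o$. By convexity, the segment from $c(t)$ to $c(t)+\zeta$ stays in $O_a$ for every block of $S$.

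There are finitely many possible sets $S$, and for each of them the possible centers lie in a compact set. So the segment stays in $O_a^{3r}$, for a deterministic $r\in(0,\eta/4)$. Consequently there is $M$, independent of $N$, with the following property. If the centers of a block of $S$ are each within $r$ of a point on the segment, then $H_a\le M$ on the $r$-ball about $\bar z$.

**Step 3: quiet noise.** Let $z^+$ and $z^-$ be the driven processes that start from $z(t)$ at time $t$ with $\xi\equiv\Lambda$ and $\xi\equiv-\Lambda$. They are invariant.

Put $\delta=r/16$. Let $Q_t$ be the event that, during $[t,t+\tau]$:

- every noise increment $\sqrt2\,(B_v(t+s)-B_v(t))$ with $v\in\mathcal A$ has absolute value at most $\delta$;
- the forces of $z^+$ and $z^-$, summed over $\mathcal A$, total at most $\delta$.

By the two bounds of Proposition 9(i), the averaged expectation of this total force is $O(\sqrt\tau)$. We can therefore fix $\tau\le1$ such that
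$$\operatorname{avg}\mathbb P(Q_t^c)\le\eta,\qquad\Lambda\tau\le\delta,\qquad M|\mathcal A|\tau\le r^2/4 .$$

**Step 4: shifted noise causes dissipation.** On $G_t$, let $z'$ continue the interval dynamics from $z(t)$, with the noise $\sqrt2B(t+s)$ replaced by $\sqrt2B(t+s)+s\zeta/\tau$. Let $\mathcal D'$ be its dissipation on $\mathcal A$ during $[t,t+\tau]$. We claim that
$$\mathcal D'>r^2/4\quad\text{on }G_t\cap Q_t.\tag{6}$$

Let $\Phi'$ be the force that $z'$ has accumulated on the blocks of $S$ since time $t$. We first control the coordinates outside $S$, where $z'$ and $z^+$ have the same noise. Put $e=z'-z^+$ on these coordinates, and differentiate $\|e_+\|_2^2/2$.

A term (1) that lies outside $S$ contributes a nonpositive amount. Indeed, both $(\alpha e_r)_+-(\beta e_{r'})_+$ and the difference of the two values of $\varphi'$ have the sign of $\alpha e_r-\beta e_{r'}$, or vanish. The reflections and the drift difference $\xi-\Lambda$ also contribute nonpositive amounts. Only the edges between $S$ and $\partial S$ remain. Hence, on $Q_t$,
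$$\|e_+\|_2\le\Phi'+\delta .$$

The infinite sums used here converge absolutely. By (1), away from $S\cup\partial S$ each coordinate of $e_+$ grows at rate at most $C_N$ times the largest neighboring coordinate. So $e_+$ decays factorially with the distance from $S$.

The same bound holds for $(z^--z')_+$. On $Q_t$, the processes $z^\pm$ move by at most $3\delta$ on $\partial S$. Thus the endpoints in $z'$ move by at most $4\delta+\Phi'$ on $\partial S$. Inside $S$, equation (2) shows directly that they are within $2\delta+\Phi'$ of their initial values shifted by $s\zeta_v/\tau$.

Now suppose that $\mathcal D'\le r^2/4$. Stop when one of these deviations on $S\cup\partial S$ first reaches $r$. Until then, Step 2 lets us apply (3) with $y=\bar z'$ on every block of $S$. Also, reflection at a vertex of $S$ can act only when its width is at least $r$. Therefore
$$r\Phi'\le M|\mathcal A|\tau+\mathcal D'\le r^2/2 .$$
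All deviations are then at most $4\delta+r/2=3r/4$, so the stop never occurs. At the final time,
$$u_o'\ge c_o(t)+\tfrac12\omega_o(t)+\zeta_o-r>q_o-\tfrac\eta4+\tfrac\eta2-r>q_o .$$
This is impossible, which proves (6).

**Step 5: return to the original noise.** Given the past, the shift is deterministic and supported on at most $|\mathcal A|$ vertices. By the Cameron–Martin theorem, its likelihood ratio has second moment at most $e^{|\mathcal A|/(2\tau)}$. Combining (6) with the Cauchy–Schwarz and Markov inequalities gives
$$\mathbb P(G_t\cap Q_t)^2\le e^{|\mathcal A|/(2\tau)}\,\frac4{r^2}\sum_{a\in\mathcal A}\mathbb E\,\mathcal D_a[t,t+\tau].$$
By Proposition 9(iii), the average of the right side is $O(\varepsilon)$, uniformly in $N$.

For small $\varepsilon$ we thus have $\operatorname{avg}\mathbb P(G_t\cap Q_t)\le\eta$. Adding the three exceptional events gives $\operatorname{avg}\mathbb P(\omega_o>\eta)\le4\eta$. Since $\omega_o\le1$, it follows that $\operatorname{avg}\mathbb E\,\omega_o\le5\eta$. ∎
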